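# Block recovery by Hierarchical Independent Component Analysis: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the theorem of Secchi, Vantini and Zanini that Hierarchical Independent Component Analysis recovers a block structure. The setting is the population version of the algorithm, with kurtosis as contrast. Each block consists of copies of a source with nonzero kurtosis, perturbed by i.i.d. Gaussian noise independent of the sources, and the distance correlations between sources lie below a threshold that tends to one as the noise vanishes. One integral identity shows that the algorithm selects two variables from the same block, and one rotation describes what it does with them. The threshold involves a constant, left unspecified in the original statement, for which an explicit value is provided. Two separate examples show that the value implicit in the original proof can be too large, and that pairwise independence of noise and sources is not enough.

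**Keywords:** Block structure, Distance correlation, Independent Component Analysis, Treelets

## 1. Introduction

A basis built by merging variables two at a time should be able to recognize groups of variables that measure the same latent quantity. Lee, Nadler and Wasserman proved a result of this kind for Treelets, which select a pair by correlation and transform it by Principal Component Analysis [4, Theorem 2]. Secchi, Vantini and Zanini [5] introduced Hierarchical Independent Component Analysis (HICA), which uses distance correlation and Independent Component Analysis (ICA) instead. Their main result [5, Theorem 3] concerns $p$ variables split into $K$ blocks, each made of copies of one non-Gaussian source with added Gaussian noise. If the dependence between sources is weak enough, then after $p-K$ steps the active basis elements are the normalized indicators of the blocks.

The only earlier proof that we know is theirs. It first solves the one-block problem by explicit whitening and matrix products, for a sequential order of aggregation and then for a general one. A second induction treats several blocks, through estimates that carry the sizes of the groups already formed.

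Two observations remove these computations. First, after rescaling, an active variable is a source plus noise, and the noise enters the distance covariance only as a monotone weight. A single threshold therefore separates the right pairs from the wrong ones at every level, whatever the group sizes. Second, white Gaussian noise is invariant under rotations, so the independent components of a pair can be recognized without computing a whitening matrix. What remains is one induction on partitions.

The plan of showing inductively that no merger crosses two blocks comes from [4, 5], and rotations of pairs are the basic operation of [4]. The one-line kurtosis calculation below is standard [3] and is also used in [5]. It is known that independent noise cannot increase distance covariance [6, 8]. It can, however, decrease distance variance [2, Example 5.7] and increase distance correlation [1, Example 3.2]. This possibility affects one step of the proof in [5], and the present argument allows for it.

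Section 2 recalls the algorithm and Section 3 states the results, whose complete proofs form Appendix A. Section 4 and Appendix B contain two examples about the hypotheses, which the proof does not use.

## 2. Hierarchical Independent Component Analysis

For integrable random variables $U,U'$, the distance covariance $\mathcal V(U,U')\ge0$ is defined by

$$
\mathcal V^2(U,U')=\int_{\mathbb R^2}\frac{|\phi_{(U,U')}(s,t)-\phi_U(s)\phi_{U'}(t)|^2}{\pi^2s^2t^2}\,ds\,dt, \tag{1}
$$

where $\phi$ denotes a characteristic function. Put $\mathcal V(U)=\mathcal V(U,U)$. The distance correlation of nonconstant variables is $\mathcal R(U,U')=\mathcal V(U,U')/\sqrt{\mathcal V(U)\mathcal V(U')}$. We need three basic properties. The first is a change of variables in (1), and the others are [7, Theorems 3(i) and 4(iii)].

* **(P1)** $\mathcal V(aU,bU')=\sqrt{|ab|}\,\mathcal V(U,U')$, so $\mathcal R$ is scale invariant.
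* **(P2)** $\mathcal V(U,U')\le\sqrt{\mathcal V(U)\mathcal V(U')}$.
* **(P3)** $\mathcal V(U+U')\le\mathcal V(U)+\mathcal V(U')$ if $U$ and $U'$ are independent.

The kurtosis of a centered variable is $\operatorname{kurt}(U)=\mathbb E[U^4]-3(\mathbb E[U^2])^2$. It is additive over independent summands, homogeneous of degree four, and zero for Gaussian variables.

At level $l$, HICA represents a centered random vector $\mathbf X\in\mathbb R^p$ as $\mathbf X=B^{(l)}\mathbf Y^{(l)}$, with $p-l$ coordinates and the corresponding columns marked as active. It starts from $B^{(0)}=I$ and repeats three operations.

1. Select two active coordinates with the largest distance correlation.
2. Apply ICA to them: whiten the pair, and take as components the unit-norm projection of largest absolute kurtosis and the projection orthogonal to it. Normalize the columns of the resulting $2\times2$ mixing matrix to unit length, and call it $\widetilde C$. Multiply the two basis columns by $\widetilde C$ on the right, and the two coordinates by $\widetilde C^{-1}$ on the left.
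3. Keep active the new coordinate with the larger variance, and store the other.

As in the theoretical part of [5], all quantities are population quantities. The signs and the order of the columns are immaterial. Ties in step 1 may be broken arbitrarily.

## 3. Theoretical results

Let $T_1,\dots,T_K$ be centered random variables with finite nonzero kurtosis and $\mathcal V(T_j)=1$. Let $G$ be centered Gaussian with $\mathcal V(G)=1$. The $p$ indices are divided into blocks $F_j=\{j1,\dots,jp_j\}$, and

$$
X_{ji}=\sigma_j^2T_j+\sigma_e^2E_{ji},\qquad \sigma_1,\dots,\sigma_K,\sigma_e>0. \tag{2}
$$

The noise vector $\mathbf E=(E_{ji})$ consists of independent copies of $G$ and is independent of $(T_1,\dots,T_K)$. Below, $G$ and $G'$ always denote two such copies, independent of each other and of the sources.

Set $\sigma_{jh}=\mathcal V(\sigma_j^2T_j,\sigma_h^2T_h)$, $\delta_j=\sigma_e/\sigma_j$ and $\delta=\max_j\delta_j$. Define

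$$
w=\min_j\mathcal V(T_j+\delta_j^2G,\;T_j+\delta_j^2G'),\qquad
v=\min_j\inf_{0\le a\le\delta_j^2}\mathcal V(T_j+aG),\qquad
c(\sigma_e)=vw. \tag{3}
$$

These numbers depend only on the scales and on the marginal laws of the sources. The weak dependence condition is

$$
\frac{\sigma_{jh}}{\sigma_j\sigma_h}<\frac{c(\sigma_e)}{1+\delta^2}\qquad\text{for all } j\ne h. \tag{4}
$$

By (P1), its left side equals $\mathcal V(T_j,T_h)$.

For a nonempty set $A\subseteq F_j$ with indicator vector $I_A$, put $\mathbf u_A=I_A/\sqrt{|A|}$ and

$$
Y_A=\mathbf u_A^\top\mathbf X=\sqrt{|A|}\,\sigma_j^2T_j+\sigma_e^2\,\mathbf u_A^\top\mathbf E. \tag{5}
$$

The first lemma governs the selection of a pair.

**Lemma 1.** *In model (2), $0<w\le v\le1$, and $w\to1$ as $\sigma_e\to0$ with the sources and the $\sigma_j$ fixed. If (4) holds, then for disjoint nonempty sets $A\subseteq F_j$ and $A'\subseteq F_h$,*

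$$
\mathcal R(Y_A,Y_{A'})\ge\frac{w}{1+\delta^2}\quad\text{if and only if}\quad j=h.
$$

The second describes how the pair is transformed.

**Lemma 2.** *In model (2), suppose that the current basis matrix is orthogonal and that the selected columns are $\mathbf u_A,\mathbf u_{A'}$, where $A,A'$ are disjoint subsets of one block. Then the new basis matrix is orthogonal, and the new active column is $\mathbf u_{A\cup A'}$.*

Together they give Theorem 3 of [5].

**Theorem 3.** *In model (2), the constant in (3) satisfies $0<c(\sigma_e)\le1$, and $c(\sigma_e)\to1$ as $\sigma_e\to0$. If (4) holds, then the $K$ active columns and coordinates of HICA at level $p-K$ are*

$$
\mathbf c_j^{(p-K)}=\frac{I_{F_j}}{\sqrt{p_j}},\qquad
Y_j^{(p-K)}=\sqrt{p_j}\,\sigma_j^2T_j+\frac{\sigma_e^2}{\sqrt{p_j}}E_j^{(p-K)},\qquad j=1,\dots,K,
$$

*where $E_j^{(p-K)}=\sum_iE_{ji}$. Moreover,*

$$
\mathcal V\big(E_j^{(p-K)}\big)=\sqrt{p_j}\le p_j,\qquad
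\mathcal V\big(Y_j^{(p-K)}\big)\le\sqrt{p_j}\,\sigma_j^2+\sigma_e^2\le\sqrt{p_j}\,(\sigma_j^2+\sigma_e^2).
$$

Apart from (4), there is no restriction on the noise level or on the block sizes.

**Remark 1.** Two conventions of [5] are made explicit here. Condition (4) concerns only $j\ne h$, since its left side equals one when $j=h$. Also, [5] writes the independence of the noise pair by pair, but its proof uses joint independence, for instance when it treats a difference of noise terms as a Gaussian variable independent of the other whitened coordinate. Scenario B below shows that the pairwise conditions alone do not suffice.

**Remark 2.** The statement in [5] describes $c(\sigma_e)$ only as a constant in $(0,1]$ that tends to one. In the proof given there it is the rescaled distance covariance of two active variables of one block, and the least such value is $w$. That proof also takes for granted that $\mathcal V(T_j+aG)\ge\mathcal V(T_j)$, by treating its terms $\widetilde\sigma_m^2$ as nonnegative.

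When this inequality holds, $v=1$ and (3) gives the same constant $w$. This is the case, for example, for log-concave sources [2, Corollary 5.6]. In general $w^2\le c(\sigma_e)\le w$, and Scenario A shows that the factor $v$ cannot be dropped. (For an exact comparison, note that the separation argument needs $w$ only for blocks with $p_j\ge2$, and $v$ only at $a=\delta_j^2/\sqrt m$ with $1\le m\le p_j$. The minima in (3) may be restricted to these cases and capped at one.)

## 4. The hypotheses in two synthetic scenarios

We consider two ways of relaxing the assumptions.

**Scenario A: A larger constant.** Model (2) is kept, but $c(\sigma_e)$ is replaced by $w$ in (4).

**Scenario B: Pairwise independent noise.** Condition (4) is kept, but each $E_{ji}$ is only required to be independent of each other noise variable and of each source separately.

**Proposition 4.** *In each of Scenarios A and B there is a model for which the conclusion of Theorem 3 about level $p-K$ fails.*

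In the first example, two sources share a rare large jump and have independent small-scale parts. Noise lowers their distance variances while barely changing their distance covariance, so it makes them look more dependent. In the second, a three-way interaction tilts the direction of largest kurtosis. Both are verified in Appendix B.

## 5. Conclusion

Under (2) and (4), the first $p-K$ steps of population HICA are rotations, each of which replaces two normalized indicators by the normalized indicator of their union. A single threshold keeps these unions inside the blocks. This proves the recovery theorem of [5] with one induction and an explicit constant.

## Appendix A: Proofs

**Proof of Lemma 1.** Let $\mu_{jh}$ be the measure whose density is the integrand of (1) for the pair $(T_j,T_h)$. Its mass is $\mathcal V^2(T_j,T_h)$, which is one when $j=h$. Consider

$$
U=T_j+aG,\qquad U'=T_h+bG',\qquad 0\le a\le\delta_j^2,\quad 0\le b\le\delta_h^2 .
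$$

By independence, adding the noise multiplies both terms of the difference in (1) by $\phi_G(as)\phi_G(bt)$. Hence, with $\gamma=\operatorname{Var}G$,

$$
\mathcal V^2(U,U')=\int e^{-\gamma(a^2s^2+b^2t^2)}\,d\mu_{jh}(s,t). \tag{6}
$$

The weight lies in $(0,1]$, decreases with $a$ and $b$, and tends to one as $a,b\to0$. Thus $0<w\le1$, and $w\to1$ by dominated convergence. Also $\mathcal V(U,U')\le\mathcal V(T_j,T_h)$ always, and $\mathcal V(U,U')\ge w$ when $j=h$.

If $j=h$ and $a=b$, then $U$ and $U'$ have the same law, so (P2) gives $\mathcal V(U)\ge\mathcal V(U,U')\ge w$. Therefore $v\ge w$, while $a=0$ gives $v\le1$.

In all cases $\mathcal V(U)$ and $\mathcal V(U')$ lie in $[v,1+\delta^2]$, by (3) and (P3). Under (4) we conclude that

$$
\mathcal R(U,U')\ge\frac{w}{1+\delta^2}\quad(j=h),\qquad\qquad
\mathcal R(U,U')\le\frac{\mathcal V(T_j,T_h)}{v}<\frac{w}{1+\delta^2}\quad(j\ne h).
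$$

Finally, $\mathbf u_A^\top\mathbf E$ and $\mathbf u_{A'}^\top\mathbf E$ are independent copies of $G$, independent of the sources. By (5), $(Y_A,Y_{A'})$ is such a pair $(U,U')$ up to scale factors, which do not affect $\mathcal R$. □

**Proof of Lemma 2.** The unit vector $\mathbf u=\mathbf u_{A\cup A'}$ lies in the plane spanned by $\mathbf u_A$ and $\mathbf u_{A'}$. Complete it to an orthonormal basis $[\mathbf u;\mathbf d]=[\mathbf u_A;\mathbf u_{A'}]\,Q$ of this plane, with $Q$ orthogonal. Setting $S=\mathbf u^\top\mathbf X$ and $D=\mathbf d^\top\mathbf X$, we have $(Y_A,Y_{A'})^\top=Q\,(S,D)^\top$.

The vector $\mathbf d$ is supported on $A\cup A'$ and is orthogonal to $\mathbf u$, so its entries sum to zero. The source therefore cancels, and $D=\sigma_e^2\,\mathbf d^\top\mathbf E$. Since $\mathbf u^\top\mathbf E$ and $\mathbf d^\top\mathbf E$ are independent copies of $G$, formula (5) shows that $D$ is Gaussian and independent of $S$, that $\operatorname{kurt}(S)\ne0$, and that $\operatorname{Var}S>\operatorname{Var}D$.

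Let $S^*,D^*$ be $S,D$ scaled to unit variance. For any whitening, the unit-norm projections of the whitened pair are the variables $S^*\cos\theta+D^*\sin\theta$. Their kurtosis is $\operatorname{kurt}(S^*)\cos^4\theta$, so ICA returns $S^*$ and $D^*$, up to sign. The normalized mixing matrix is then $Q$. Step 2 thus replaces the selected columns by $\mathbf u,\mathbf d$, preserving orthogonality, and step 3 keeps $\mathbf u$. □

**Proof of Theorem 3.** The assertions on $c(\sigma_e)=vw$ follow from Lemma 1. We claim that at each level $l\le p-K$ the basis matrix is orthogonal, and that its active columns are the vectors $\mathbf u_A$, where $A$ runs through a partition of the indices into $p-l$ subsets of blocks. By orthogonality, the active coordinates are then the $Y_A$.

The claim holds at level $0$, with singletons. Suppose that it holds at a level $l<p-K$. There are more than $K$ sets, so two of them lie in one block. By Lemma 1, any pair of largest distance correlation also lies in one block. By Lemma 2, the claim holds at level $l+1$, with the two selected sets replaced by their union.

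At level $p-K$ there are $K$ sets, which must be the blocks. Formula (5) gives the coordinates. The statements on $\mathcal V$ follow from (P1) and (P3), because $\sum_iE_{ji}$ has the law of $\sqrt{p_j}\,G$. □

## Appendix B: The examples of Proposition 4

**Scenario A.** For independent copies $(U_i,V_i)$ of a square-integrable pair $(U,V)$, [7, Remark 3] gives

$$
\mathcal V^2(U,V)=\mathbb E\big[|U_1-U_2||V_1-V_2|\big]+\mathbb E|U_1-U_2|\;\mathbb E|V_1-V_2|-2\,\mathbb E\big[|U_1-U_2||V_1-V_3|\big].
$$

Hence $\mathcal V$ is continuous under $L^2$ convergence. Jensen's inequality applied to the last term also gives $\mathcal V^2(U)\le\operatorname{Var}|U_1-U_2|$, as in [1, (2.2)].

Let $R$ be a fair random sign, so that $\mathcal V(R)=1$, and put $g=\mathbb E|G-G'|$. For $U=R+aG$ with $a>0$, conditioning on whether the two signs agree gives $\mathbb E|U_1-U_2|\ge1+ag/2$. Thus

$$
\mathcal V^2(R+aG)\le2+2\gamma a^2-(1+ag/2)^2,
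$$

and we can fix a small $a>0$ for which $r=\mathcal V(R+aG)<1$.

Let $S_j=R_j+L\xi$ for $j=1,2$, where $R_1,R_2$ are fair signs, $\xi$ is Bernoulli with parameter $q\in(0,1)$, the three are independent, and $L>0$. We have

$$
\phi_{(\xi,\xi)}(s,t)-\phi_\xi(s)\phi_\xi(t)=q(1-q)(e^{is}-1)(e^{it}-1).
$$

The factorization used for (6) therefore gives, for $b\ge0$,

$$
\mathcal V(S_1+bG,S_2+bG')=q(1-q)L\int_{\mathbb R}\frac{|e^{is}-1|^2}{\pi s^2}\,\big|\phi_{R+bG}(s/L)\big|^2\,ds .
$$

Let $\eta$ be the ratio of the values at $b=a$ and $b=0$. It does not depend on $q$, and it tends to one as $L\to\infty$ by dominated convergence. Fix $L$ with $\eta>r$, and fix $\lambda\in(1,\eta/r)$. From now on all limits are taken as $q\to0$. Then $S_j\to R_j$ in $L^2$, the number $\rho=\mathcal R(S_1,S_2)$ is positive and tends to zero, and

$$
\mathcal R(S_1+aG,S_2+aG')/\rho\to\eta/r. \tag{7}
$$

Take $K=3$, $p_1=p_2=1$ and $p_3=2$. Let $T_j=(S_j-Lq)/\mathcal V(S_j)$ for $j=1,2$, and let $T_3$ be an independent fair sign. All three kurtoses tend to $-2$. By (6), the function $f(x)=\mathcal V(T_3+xG,T_3+xG')$ is continuous and positive on $[0,\infty)$, and decreases from $1$ to $0$. For small $q$ we can therefore choose $x>0$ with $f(x)/(1+x)=\lambda\rho$, and then $x\to\infty$. Set

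$$
\sigma_e=1,\qquad \sigma_1^2=\sigma_2^2=\mathcal V(S_1)/a,\qquad \sigma_3^2=1/x .
$$

We have $\delta_1^2=\delta_2^2\to a$, and the first two terms of the minimum defining $w$ tend to $f(a)>0$. So for small $q$ we have $\delta^2=x$ and $w=f(x)$, whence

$$
\max_{j\ne h}\frac{\sigma_{jh}}{\sigma_j\sigma_h}=\rho<\lambda\rho=\frac{w}{1+\delta^2}.
$$

On the other hand, $\mathcal V(T_3+xG)/x=\mathcal V(G+T_3/x)\to1$, so

$$
\frac{\mathcal R(X_{31},X_{32})}{\rho}=\frac{\lambda(1+x)}{\mathcal V(T_3+xG)}\to\lambda<\frac{\eta}{r}.
$$

By (7), $\mathcal R(X_{11},X_{21})>\mathcal R(X_{31},X_{32})$ for small $q$. All other pairs are independent. HICA therefore first merges $X_{11}$ with $X_{21}$, and the basis at level $p-K=1$ does not contain $\mathbf u_{F_3}$.

**Scenario B.** Take $K=1$, $p=2$ and $X_i=T+E_i$, so that (4) is vacuous. Let $E_1,E_2$ be independent copies of $G$, let $m$ be the median of $|G|$, and put

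$$
T=\operatorname{sgn}(E_2)\operatorname{sgn}(|E_1|-m).
$$

Then $T$ is a fair sign, independent of each $E_i$ separately. The variables $S=X_1+X_2$ and $D=X_1-X_2$ are uncorrelated, and expansion gives

$$
\mathbb E[S^3D]=6\,\mathbb E[TE_1^2E_2]=6\,\mathbb E|E_2|\;\mathbb E\big[E_1^2\operatorname{sgn}(|E_1|-m)\big]>0 .
$$

The kurtosis of $S^*\cos\theta+D^*\sin\theta$ thus has nonzero derivative at $\theta=0$. It vanishes at $\theta=\pi/2$, because $D$ is Gaussian. Its absolute value is maximal at neither point, so neither ICA component is proportional to $S$. The mixing column of a component $Z$ is proportional to $\operatorname{Cov}(\mathbf X,Z)$, whose entries are equal only if $\operatorname{Cov}(D,Z)=0$, that is, only if $Z$ is proportional to $S$. Hence the basis at level $1$ has no constant column. □

## References

[1] Çamkıran, J.: The maximum distance covariance of bounded random vectors. arXiv:2306.17067

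[2] Edelmann, D., Richards, D., Vogel, D.: The distance standard deviation. arXiv:1705.05777 (numbering follows the version of May 2017)

[3] Hyvärinen, A., Oja, E.: Independent component analysis: algorithms and applications. Neural Networks 13, 411–430 (2000)

[4] Lee, A. B., Nadler, B., Wasserman, L.: Treelets – an adaptive multi-scale basis for sparse unordered data. Ann. Appl. Stat. 2, 435–471 (2008)

[5] Secchi, P., Vantini, S., Zanini, P.: Hierarchical independent component analysis: a multi-resolution non-orthogonal data-driven basis. Comput. Stat. Data Anal. 95, 133–149 (2016)

[6] Székely, G. J., Rizzo, M. L.: Brownian distance covariance. Ann. Appl. Stat. 3, 1236–1265 (2009)

[7] Székely, G. J., Rizzo, M. L., Bakirov, N. K.: Measuring and testing dependence by correlation of distances. Ann. Stat. 35, 2769–2794 (2007)

[8] Zhang, X., Fan, G., Zhu, L.: Distance correlation in the presence of measurement errors. J. Multivar. Anal. 211, 105518 (2026)
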